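# A Short Proof of the Consistency Criterion for Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Wegkamp (2010) characterized the convex surrogate losses that are consistent for classification with a reject option in terms of their derivatives at the two thresholds. We derive both directions of their criterion from one supporting line inequality. Consistency forces a linear equation on every pair of subgradients at the thresholds, and this equation yields differentiability and the derivative condition together. The surrogate risk need not have a minimizer. We also point out that the criterion is exact when consistency means calibration, but that its necessity part fails if one asks only that the thresholded minimizer equal the Bayes rule. The exact condition for that weaker property is provided. The same inequality gives the known excess risk bounds, one of them with an improved constant.

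**Keywords:** calibration, classification, convex surrogate loss, reject option, subgradient

## 1. Introduction

Let $(X,Y)$ be a random pair consisting of a feature $X\in\mathcal X$ and a label $Y\in\{-1,1\}$, and let $\eta(X)=\mathbb P(Y=1|X)$. When a wrong label is expensive, as in diagnostic screening, it can pay to leave doubtful cases undecided. A classifier with a reject option therefore has a third decision, coded as $0$, which costs $d\in(0,1/2)$. A wrong label costs $1$ and a correct label costs nothing. Given $\eta(X)=\eta$, the decisions $-1,0,1$ have expected costs $\eta,d,1-\eta$, so a Bayes rule is (Chow, 1970)

$$g^*(\eta)=1\{\eta>1-d\}-1\{\eta<d\}.$$

In practice one chooses a convex function $\phi:\mathbb R\to\mathbb R$ and fits a score $f$ by minimizing an empirical version of $\mathbb E\,\phi(Yf(X))$. For a threshold $\delta>0$, the score $z=f(X)$ is then turned into the decision

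$$C(z;\delta)=1\{z>\delta\}-1\{z<-\delta\}.$$

The conditional surrogate risk and the conditional cost of the score $z$ are

$$
\begin{aligned}
Q_\eta(z)&=\eta\phi(z)+(1-\eta)\phi(-z),\\
R_\eta(z)&=d+(1-d-\eta)1\{z>\delta\}+(\eta-d)1\{z<-\delta\}.
\end{aligned}
$$

Let $W_\eta$ denote the wrong side of $\delta$: it is $(\delta,\infty)$ if $\eta<1-d$, it is $(-\infty,\delta]$ if $\eta>1-d$, and it is empty if $\eta=1-d$. At most one of the coefficients $1-d-\eta$ and $\eta-d$ is negative, so the last two terms of $R_\eta$ can be minimized simultaneously. Hence, as in Lemma 1 of Herbei and Wegkamp (2006),

$$\Delta R_\eta(z):=R_\eta(z)-\min R_\eta=|1-d-\eta|\,1\{z\in W_\eta\}+|\eta-d|\,1\{-z\in W_{1-\eta}\}. \tag{1}$$

The basic question is for which $\phi$ and $\delta$ minimizing $Q_\eta$ leads to optimal decisions. The main theorem of Yuan and Wegkamp (2010, Theorem 1) answers it. Their proof of sufficiency treats three ranges of $\eta$ and uses an estimate of difference quotients. Their proof of necessity makes three arguments by contradiction about the endpoints of two subdifferentials.

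Several other results are close to theirs. Without a reject option, the criterion is due to Bartlett, Jordan and McAuliffe (2006), who also use supporting lines; Bach (2024, Chapter 4) proves that case with one-sided derivatives. The view of rejection as a pair of cost-sensitive problems appears in Kimes, Hayes, Marron and Liu (2014), who state the criterion for several thresholds, and in Charoenphakdee, Cui, Zhang and Sugiyama (2021). The closest argument to ours is that of Scott (2012, Theorem 4 of the preprint version) for a single cost-sensitive threshold; see also Reid and Williamson (2010). It exploits the fact that the derivative of the conditional risk is affine in $\eta$, and our sufficiency step is that argument moved to the point $\delta$. Scott assumes differentiability, however, and here differentiability has to be proved.

Our simplification is to run the affine argument with an *arbitrary* subgradient $u$ of $\phi$ at $\delta$ and an *arbitrary* subgradient $v$ at $-\delta$. It gives $(1-d)u=dv$. Since $u$ and $v$ were chosen independently, both are unique. Differentiability thus needs no separate argument, and the cases, estimates and endpoint comparisons disappear.

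Section 2 states the criterion and explains a correction that its original wording requires. Section 3 treats the excess risk. The proofs are collected in Section 4.

## 2. Infinite Sample Consistency

We use the standard definition of infinite sample consistency, or calibration (see, e.g., Zhang, 2004; Bartlett, Jordan and McAuliffe, 2006): scores that lead to suboptimal decisions cannot approach the minimal surrogate risk. That is, $(\phi,\delta)$ is *calibrated* if

$$\inf\{Q_\eta(z):\Delta R_\eta(z)>0\}>\inf_{z\in\mathbb R}Q_\eta(z)\qquad\text{for all }\eta\in[0,1]. \tag{2}$$

**Theorem 1** *Let $\phi$ be convex and $\delta>0$. The pair $(\phi,\delta)$ is calibrated if and only if*

$$\phi\text{ is differentiable at }\pm\delta,\qquad \phi'(\delta)<0,\qquad \frac{\phi'(\delta)}{\phi'(\delta)+\phi'(-\delta)}=d. \tag{3}$$

Yuan and Wegkamp (2010) use the same two names for the property. They assume that the minimizer $f^*_\phi$ of the surrogate risk is unique, and they write the property as $C(f^*_\phi;\delta)=g^*$. Taken literally, this equality is weaker than (2), because a minimizer can rest exactly on a threshold. The next theorem settles the literal version too.

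Let $f_\phi^*(\eta)$ minimize $Q_\eta$ over $[-\infty,\infty]$, with values at $\pm\infty$ defined as limits. If there are several minimizers, take the one nearest zero. The equality $C(f^*_\phi;\delta)=g^*$ is understood to hold for all $\eta\in[0,1]$, that is, for all distributions.

**Theorem 2** *Let $\phi$ be convex and $\delta>0$.*

*(a) $C(f_\phi^*;\delta)=g^*$ if and only if the right derivative $u=\phi'_+(\delta)$ and the left derivative $v=\phi'_-(-\delta)$ satisfy $u<0$ and $u/(u+v)=d$.*

*(b) Condition (3) holds if and only if $C(f_\phi^*;\delta)=g^*$ and $\delta$ does not minimize $Q_\eta$ for any $\eta\ne1-d$.*

The original sufficiency statement therefore holds as written. The original necessity statement holds under definition (2), or with the proviso in (b). Without either it is false, as Section 2.2 shows.

### 2.1 Common Losses

The equation in (3) reads $(1-d)\phi'(\delta)=d\phi'(-\delta)$. Solving it gives the thresholds found by Yuan and Wegkamp (2010), such as $1-2d$ for least squares, $\frac12\log(1/d-1)$ for the exponential loss and $\log(1/d-1)$ for the logistic loss. The hinge loss satisfies (3) for no $\delta$. The modified hinge loss of Bartlett and Wegkamp (2008), with slope $-(1-d)/d$ on $(-\infty,0)$ and slope $-1$ on $(0,1)$, satisfies it for every $\delta\in(0,1)$.

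### 2.2 Least Squares with a Kink

Take $d=1/5$, $\delta=1/2$ and

$$\phi(z)=(1-z)^2+(1/2-z)_+.$$

Each $Q_\eta$ is strictly convex and has a unique finite minimizer. Its derivative is $2z+3-6\eta$ for $|z|<1/2$ and $2z+3-5\eta$ for $z>1/2$. Therefore

$$f_\phi^*(\eta)=\begin{cases}3\eta-3/2&\text{if }1/2\le\eta<2/3\\ 1/2&\text{if }2/3\le\eta\le4/5\\ (5\eta-3)/2&\text{if }4/5<\eta\le1,\end{cases}$$

and $f_\phi^*(1-\eta)=-f_\phi^*(\eta)$. Thus $C(f_\phi^*;1/2)=g^*$, and no other threshold has this property. Yet $\phi$ is not differentiable at $1/2$.

The example also shows why (2) is the appropriate definition. At $\eta=3/4$, the scores $1/2+1/n$ approach the minimal surrogate risk, while each has excess cost $1/4-1/5$. That a kink can separate calibration from correctness of the exact minimizers is a known phenomenon; see Khurana, Thilagar, Kimpara and Frongillo (2025), who study when the two notions agree.

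## 3. Excess Risk

Put $\Delta Q_\eta(z)=Q_\eta(z)-\inf Q_\eta$. The excess risk of the rule $C(f;\delta)$ and the excess surrogate risk of $f$ are

$$\Delta R(f)=\mathbb E\,\Delta R_{\eta(X)}(f(X)),\qquad \Delta Q(f)=\mathbb E\,\Delta Q_{\eta(X)}(f(X)).$$

The proof of Theorem 1 also gives Theorems 9–11 of Yuan and Wegkamp (2010), without their division into seven cases.

**Theorem 3** *Let $\phi$ be convex and satisfy (3). Suppose that, for some $M>0$ and $s\ge1$, we have $|1-d-\eta|^s\le M^s\Delta Q_\eta(\delta)$ for all $\eta\in[0,1]$. Then, for every measurable $f$,*

$$\Delta R(f)\le\frac{M}{1-d}\,[\Delta Q(f)]^{1/s}. \tag{4}$$

*Each of the following additional assumptions gives a refinement.*

*(a) If $(1-2\eta)_+^s\le M^s\Delta Q_\eta(\delta)$ for all $\eta$, the factor $1/(1-d)$ can be dropped.*

*(b) If there are $A\ge1$ and $\alpha\ge0$ such that $\mathbb P\{|\eta(X)-p|\le t\}\le At^\alpha$ for $p\in\{d,1-d\}$ and $0\le t<d$, then*

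$$\Delta R(f)\le 2(Ad^{-\alpha}+M^s)\,[\Delta Q(f)]^{(1+\alpha)/(s+\alpha)}.$$

The constant in (4) is smaller than the original $2M$, and it is sharp. For least squares, $\Delta Q_\eta(z)=(z+1-2\eta)^2$ and $\delta=1-2d$, so we may take $s=2$ and $M=1/2$. If $\eta\equiv0$ and the constant score $f$ decreases to $\delta$, both sides of (4) tend to $1$.

## 4. Proofs

We need only elementary facts about a convex function on $\mathbb R$. It is continuous, it has one-sided derivatives and a subgradient at every point, and it is differentiable exactly where the subgradient is unique (see, e.g., Rockafellar, 1970).

**Proof of Theorem 1.** By (1), the suboptimal scores form the set $W_\eta\cup(-W_{1-\eta})$. Since $Q_\eta(-z)=Q_{1-\eta}(z)$, it suffices to impose (2) on the sets $W_\eta$, or equivalently, by continuity, on their closures. Calibration therefore means that

$$\inf\{Q_\eta(z):(1-d-\eta)(z-\delta)\ge0\}>\inf Q_\eta\qquad\text{for all }\eta\ne1-d. \tag{5}$$

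Let $u$ and $v$ be any subgradients of $\phi$ at $\delta$ and $-\delta$, respectively. Averaging the two supporting line inequalities with weights $\eta$ and $1-\eta$ gives

$$Q_\eta(z)-Q_\eta(\delta)\ge L(\eta)(z-\delta),\qquad\text{where } L(\eta)=\eta u-(1-\eta)v. \tag{6}$$

Suppose (5) holds. For each $\eta\neq1-d$ it provides a $z$ with

$$Q_\eta(z)<Q_\eta(\delta)\qquad\text{and}\qquad(1-d-\eta)(z-\delta)<0. \tag{7}$$

By (6), $L(\eta)(z-\delta)<0$ as well, so $L(\eta)$ has the sign of $1-d-\eta$. Hence $L(1)<0$ and, by continuity, $L(1-d)=0$. In other words,

$$u<0\qquad\text{and}\qquad(1-d)u=dv. \tag{8}$$

This holds for every choice of $u$ and $v$. Fixing either one determines the other, so both are unique. Thus $\phi$ is differentiable at $\pm\delta$, and (8) is (3).

Conversely, under (3) we have $Q_\eta'(\delta)=L(\eta)=(|u|/d)(1-d-\eta)$. By (6), the left side of (5) equals $Q_\eta(\delta)$. This exceeds $\inf Q_\eta$ because $Q_\eta'(\delta)\ne0$. ∎

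**Proof of Theorem 2.** (a) For these $u$ and $v$, $L(\eta)$ is the right derivative of $Q_\eta$ at $\delta$. If it is negative, every minimizer exceeds $\delta$. Otherwise $Q_\eta$ is nondecreasing on $[\delta,\infty)$, and $f_\phi^*(\eta)\le\delta$. Since $f_\phi^*(1-\eta)=-f_\phi^*(\eta)$, the equality $C(f_\phi^*;\delta)=g^*$ thus says that

$$\{\eta\in[0,1]:L(\eta)<0\}=(1-d,1].$$

As $L$ is affine, this is equivalent to $L(1)<0=L(1-d)$, which is (8).

(b) Under (3), part (a) gives the equality, and $Q_\eta'(\delta)\ne0$ for $\eta\ne1-d$. Conversely, the two stated properties give (7) for each $\eta\neq 1-d$: take $z=f_\phi^*(\eta)$, or a finite $z$ far enough in its direction if it is infinite. We showed above that (7) implies (3). ∎

**Proof of Theorem 3.** Call the two terms on the right of (1) $T_1$ and $T_2$. The last paragraph of the proof of Theorem 1 shows that $\Delta Q_\eta(z)\ge\Delta Q_\eta(\delta)$ for $z\in W_\eta$. Together with the symmetry $(\eta,z)\mapsto(1-\eta,-z)$, this gives

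$$T_i^s\le M^s\Delta Q_\eta(z),\qquad i=1,2. \tag{9}$$

Up to that symmetry, both terms are nonzero only when $\eta<d$ and $z>\delta$. There $T_1+T_2=1-2\eta\le T_1/(1-d)$. Hence $\Delta R_\eta(z)\le M(1-d)^{-1}[\Delta Q_\eta(z)]^{1/s}$ for all $\eta$ and $z$, and Jensen's inequality gives (4).

For (a), when $\eta<d$ and $z>\delta$ use instead $1-2\eta\le M[\Delta Q_\eta(\delta)]^{1/s}\le M[\Delta Q_\eta(z)]^{1/s}$.

For (b), we truncate as in Bartlett, Jordan and McAuliffe (2006). For every $t>0$,

$$T_1\le t\,1\{|1-d-\eta|\le t\}+t^{1-s}T_1^s,$$

and the same holds for $T_2$ with $|\eta-d|$ in the indicator. Each of these events has probability at most $A(t/d)^\alpha$, trivially so when $t\ge d$. Taking expectations and using (9),

$$\Delta R(f)\le2Ad^{-\alpha}t^{1+\alpha}+2M^st^{1-s}\Delta Q(f).$$

If $0<\Delta Q(f)<\infty$, choose $t=[\Delta Q(f)]^{1/(s+\alpha)}$. Otherwise the claim follows from (4). ∎
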